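\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bbS}{\mathbb{S}^2}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vl}{\mathbf{l}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\DeclareMathOperator{\curl}{curl}

\title{An elementary proof of uniqueness for inverse electromagnetic source
problems with phased and phaseless far field data in one direction}
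\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ji and Liu proved that, under a non-cancellation condition, a band of electric
far field data in one direction determines the narrowest strip normal to that
direction which contains the source. Their proof rests on analytic continuation
in the wavenumber and on the uniqueness theorem for the Fourier transform. We
give a short proof, under the same hypothesis, that needs neither. The
derivatives of the data at one wavenumber are moments of the source, and a
classical limit of Phragm\'en turns these moments into integrals over
half-spaces. The same limit gives closed formulas for the two faces of the
strip. The companion theorem for phaseless data, with a reference dipole of
three strengths, follows from one linear identity.

\medskip\noindent{\bf Keywords:}
Inverse source problem, Maxwell equations, uniqueness, phaseless data, moments.

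\medskip\noindent{\bf AMS subject classifications:}
35R30, 78A46, 44A60
\end{abstract}

\section{Introduction}
We revisit the problem of locating an electric current from the time harmonic
field that it radiates. Questions of this type occur, for instance, in
magnetoencephalography \cite{ABF}. Some currents radiate nothing at a given
frequency \cite{AM}, and it is therefore natural to measure over a band of
frequencies.

When only a few sensors are available, the realistic aim is to enclose the
support of the source. For acoustic waves, convex polygons whose normals are the
observation directions are obtained in \cite{SK}, and a factorization method for
sources satisfying a coercivity condition is developed in \cite{GS}. In
\cite{AHLS}, one direction is shown to determine the narrowest strip around the
support, provided that the source has a nonzero integral over almost every
hyperplane in the strip. Ji and Liu \cite[Theorem 3.1]{JL} established this
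result for the Maxwell equations. Their proof continues the data analytically
from the measured band to all wavenumbers, and then inverts a Fourier transform.
These two steps are also the basis of \cite{AHLS} and of the recent version for
pulsed sources in \cite[Theorem 2.1]{SG}, and we know of no simpler treatment in
the literature on this problem.

If the phase is not measured, a translation of the source goes unnoticed. The
remedy in \cite{JL,JLZ1,JLZ2} is to add a known point source or point scatterer
with three different strengths. The phase is then found by intersecting three
circles, which leads to the phaseless theorem \cite[Theorem 4.2]{JL}. We also
mention \cite{ZGLL,ZGSW}, where reference sources at several positions give a
linear system for the phased data.

In this paper, we prove both theorems of \cite{JL} in full. The two steps
described above are replaced by one observation: for $v\ge0$, the function
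$\exp(-v^n)$ is a power series in $v$, and it tends boundedly to a step function
as $n\to\infty$. The earlier proof is brief because it quotes the identity
theorem for analytic functions and the uniqueness theorem for the Fourier
transform. The proof below is about as brief, but it quotes neither, and it does
not put an approximation or density theorem in their place. Its only tools are
Fubini's theorem, dominated convergence, and the fact that an integrable
function is almost everywhere the derivative of its primitive. It uses no
wavenumber outside the measured band.

The observation itself is classical. It is Phragm\'en's discontinuous factor
\cite{Phragmen}, which gives well known proofs of Lerch's theorem \cite{Lerch}
and of Mikusi\'nski's theorem on bounded moments \cite{Mik,MRN}; see
\cite[Chapter VI, Section 5]{Yosida}. What we add is its application to the
frequency derivatives of the far field, and the formulas for the strip that
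result. None of these classical results is assumed.

The remaining sections are arranged in the following way. Section
\ref{sec:model} fixes the model and the two inverse problems. Phased data are
treated in section \ref{sec:phased} and phaseless data in section
\ref{sec:phaseless}. Section \ref{sec:example} works out an example.

\section{The electromagnetic source problem}\label{sec:model}
Bold letters denote vectors, and $\bbS$ is the unit sphere of $\R^3$. The
permittivity $\epsilon$ and the permeability $\mu$ are known positive constants.
The wavenumber $k=\omega\sqrt{\epsilon\mu}$ ranges over an interval
$K:=(k_{\min},k_{\max})$ with $0<k_{\min}<k_{\max}$. By a \emph{source} we mean
a nonzero field $\bJ\in(L^\infty(\R^3))^3$, independent of $k$, whose support
$D$ is compact. It generates the radiating solution of
\begin{equation}
\curl\bE-i\omega\mu\bH=0,\qquad \curl\bH+i\omega\epsilon\bE=\bJ
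\qquad\text{in }\R^3 .
\end{equation}
The electric far field pattern is the coefficient of $e^{ik|\bx|}/(4\pi|\bx|)$
in the expansion of $\bE$ at infinity in the direction $\hx=\bx/|\bx|$. It has
the standard form \cite{CK,Monk}
\begin{equation}\label{far}
\bE^\infty(\hx,k;\bJ)=i\omega\mu\,(\mathbb{I}-\hx\hx^{\rm T})
\int_{\R^3}e^{-ik\hx\cdot\by}\bJ(\by)\,d\by .
\end{equation}

Fix an observation direction $\hx_0\in\bbS$ and set
\[
a:=\min_{\by\in D}\hx_0\cdot\by,\qquad b:=\max_{\by\in D}\hx_0\cdot\by,\qquad
S(\hx_0;\bJ):=\{\by\in\R^3: a\le\hx_0\cdot\by\le b\}.
\]
Since $D$ has positive volume, we have $a<b$. Let $\vl$ be any unit vector
orthogonal to $\hx_0$, and let $\vm:=\hx_0\times\vl$. The first problem uses one
tangential component of the far field.
\begin{itemize}
\item {\bf IP1:} \emph{Given a unit vector $\ve$ orthogonal to $\hx_0$, such as
$\vl$ or $\vm$, find the strip $S(\hx_0;\bJ)$ from
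$\ve\cdot\bE^\infty(\hx_0,k;\bJ)$, $k\in K$.}
\end{itemize}

For the second problem, a known magnetic dipole with position $\bz_0\in\R^3$,
strength $\tau\in\C$ and polarization $\vp\in\bbS$ radiates together with $\bJ$.
The total far field pattern is \cite{CK}
\begin{equation}\label{total}
\bE^\infty_{\bz_0}(\hx,k;\bJ,\tau,\vp)
=\bE^\infty(\hx,k;\bJ)+ik\tau e^{-ik\hx\cdot\bz_0}\,\hx\times\vp .
\end{equation}
\begin{itemize}
\item {\bf IP2:} \emph{Given three strengths $\tau_1,\tau_2,\tau_3\in\C$, find
the strip $S(\hx_0;\bJ)$ from}
\begin{equation}\label{rj}
r_j(k):=|\vm\cdot\bE^\infty_{\bz_0}(\hx_0,k;\bJ,\tau_j,\vl)|,
\qquad k\in K,\quad j=1,2,3.
\end{equation}
\end{itemize}

\section{Uniqueness and explicit formulas for IP1}\label{sec:phased}
The hypothesis of the theorem concerns the plane integrals
\begin{equation}
g_{\ve}(t):=\int_{\hx_0\cdot\by=t}\ve\cdot\bJ(\by)\,ds(\by).
\end{equation}
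By Fubini's theorem, $g_{\ve}$ is defined for almost every $t\in\R$ and is
integrable. It vanishes outside $[a,b]$. In the notation of \cite{JL},
$g_{\ve}(t)=\hat{\bJ}_{\ve}(-t)$, so the following statement is
\cite[Theorem 3.1]{JL}.

\begin{theorem}\label{thm:phased}
Let $\hx_0,\ve\in\bbS$ be orthogonal, and assume that
\begin{equation}\label{hyp}
g_{\ve}(t)\ne0\qquad\text{for almost every }t\in[a,b].
\end{equation}
Then the data $\ve\cdot\bE^\infty(\hx_0,k;\bJ)$, $k\in K$, determine
$S(\hx_0;\bJ)$. That is, two sources that satisfy \eqref{hyp} and produce the
same data have the same strip.
\end{theorem}

\begin{proof}
Fix $k_0\in K$ and $R>0$ with $|\by|<R$ on $D$. When two sources are compared,
take the same $k_0$ and $R$ for both. Since $\ve\cdot\hx_0=0$, formula
\eqref{far} and Fubini's theorem give
\begin{equation}\label{u}
u(k):=\frac{\ve\cdot\bE^\infty(\hx_0,k;\bJ)}{i\omega\mu}
=\int_{-R}^{R}e^{-ikt}g_{\ve}(t)\,dt,\qquad k\in K.
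\end{equation}
Put $h(t):=e^{-ik_0t}g_{\ve}(t)$. Differentiating under the integral sign, we
see that the data determine the moments
\begin{equation}\label{moments}
M_n:=\Big(R+i\frac{d}{dk}\Big)^{n}u\,\Big|_{k=k_0}
=\int_{-R}^{R}(R+t)^n h(t)\,dt,\qquad n=0,1,2,\dots
\end{equation}
For every $s\in(-R,R)$ we have, as $n\to\infty$,
\begin{equation}\label{key}
\sum_{j=0}^{\infty}\frac{(-1)^j}{j!}\,\frac{M_{nj}}{(R+s)^{nj}}
=\int_{-R}^{R}\exp\Big[-\Big(\frac{R+t}{R+s}\Big)^{n}\Big]h(t)\,dt
\;\longrightarrow\;\int_{-R}^{s}h(t)\,dt .
\end{equation}
The equality holds because, for fixed $n$ and $s$, the exponential series
converges uniformly in $t\in[-R,R]$. The limit holds by dominated convergence,
because the exponential lies in $[0,1]$ and tends to $1$ for $t<s$ and to $0$
for $t>s$.

Thus the data determine the primitive of $h$, and hence $h$ almost everywhere.
By \eqref{hyp}, the set $\{h\ne0\}$ differs from $[a,b]$ by a null set. Since
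$a<b$, this fixes $a$ and $b$.
\end{proof}

\begin{remark}
We comment on the assumptions.
\begin{itemize}
\item Boundedness of $\bJ$ was not used. Integrability and compact support
suffice.
\item Condition \eqref{hyp} enters only in the last paragraph of the proof.
There it is enough that $[a,b]$ be the smallest closed interval outside which
$g_{\ve}$ vanishes almost everywhere. This weaker condition allows gaps between
the components of a source.
\item Some condition is needed. Take a ball with center $\mathbf{c}$ that does
not meet the strip, and add to $\bJ$ the field $(\ve\cdot(\by-\mathbf{c}))\,\ve$
on this ball. The strip grows. By symmetry $g_{\ve}$ does not change, and by
\eqref{u} neither do the data.
\end{itemize}
\end{remark}

The limit \eqref{key} also shows that the faces of the strip can be read off
without recovering $g_{\ve}$. The next result is not needed for either
uniqueness theorem. It is the form that the theorem on bounded moments
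\cite{Mik,MRN} takes for far field data. Related growth formulas, derived from
Fourier inversion, are known as real Paley--Wiener theorems \cite{AdJ}.

\begin{corollary}\label{cor:faces}
Assume \eqref{hyp}, let $k_0$, $R$ and $u$ be as in the proof of Theorem
\ref{thm:phased}, and define
\[
\rho_\pm:=\limsup_{n\to\infty}|M_n^\pm|^{1/n},\qquad
M_n^\pm:=\Big(R\pm i\frac{d}{dk}\Big)^{n}u\,\Big|_{k=k_0}.
\]
Then $b=\rho_+-R$ and $a=R-\rho_-$.
\end{corollary}

\begin{proof}
Here $M_n^+=M_n$. By \eqref{moments}, $|M_n|\le(R+b)^n\|h\|_{L^1}$, so
$\rho_+-R\le b$. Conversely, let $\rho_+-R<s<R$. Then $M_n/(R+s)^n\to0$. The
terms with $j\ge1$ in \eqref{key} therefore have a sum of modulus at most
\[
(e-1)\sup_{\ell\ge n}\frac{|M_\ell|}{(R+s)^{\ell}}\;\longrightarrow\;0 .
\]
The term with $j=0$ equals $\int_{-R}^{R}h\,dt$. Hence $\int_s^R h\,dt=0$ for
all such $s$, and $h=0$ almost everywhere on $(\rho_+-R,R)$. Now \eqref{hyp}
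gives $b\le\rho_+-R$. Finally, $M_n^-=\int_{-R}^{R}(R+t)^nh(-t)\,dt$, so the
same argument for the function $h(-t)$ and the interval $[-b,-a]$ gives
$-a=\rho_--R$.
\end{proof}

These formulas involve derivatives of every order. They are statements about
exact data, and we make no claim about their stability under noise.

\section{Phase retrieval and uniqueness for IP2}\label{sec:phaseless}
We now reduce {\bf IP2} to {\bf IP1}. It is familiar from trilateration that
differences of squared distances are affine in the unknown point, and this fact
is used for phase retrieval in \cite{ZGLL,ZGSW}. In complex notation it becomes
a single identity, which takes the place of the intersection of circles.

\begin{lemma}\label{lem:phase}
Let $\tau_1,\tau_2,\tau_3\in\C$ be non-collinear, and put
\[
c_1:=\tau_2-\tau_3,\qquad c_2:=\tau_3-\tau_1,\qquad c_3:=\tau_1-\tau_2,\qquad
\gamma:=\sum_{j=1}^3c_j\overline{\tau_j}.
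\]
Then $\gamma\ne0$, and
\[
\sum_{j=1}^{3}c_j\big(|w+\tau_j|^2-|\tau_j|^2\big)=\gamma w
\qquad\text{for all }w\in\C .
\]
\end{lemma}

\begin{proof}
The bracket equals $|w|^2+\overline{w}\tau_j+w\overline{\tau_j}$, and
$\sum c_j=\sum c_j\tau_j=0$. This proves the identity. Moreover,
$\gamma=2i\,\mathrm{Im}\big[(\tau_3-\tau_1)\overline{(\tau_2-\tau_1)}\big]$,
which vanishes only for collinear points.
\end{proof}

This yields the second theorem of Ji and Liu \cite[Theorem 4.2]{JL}.

\begin{theorem}\label{thm:phaseless}
Let $\bz_0\in\R^3$, let $\tau_1,\tau_2,\tau_3\in\C$ be non-collinear, and assume
\eqref{hyp} with $\ve=\vm$. Then the phaseless data \eqref{rj} determine
$S(\hx_0;\bJ)$.
\end{theorem}

\begin{proof}
Since $\vm\cdot(\hx_0\times\vl)=1$, formula \eqref{total} gives
$r_j(k)=k|w+\tau_j|$, where
$w:=(ik)^{-1}e^{ik\hx_0\cdot\bz_0}\,\vm\cdot\bE^\infty(\hx_0,k;\bJ)$. By Lemma
\ref{lem:phase},
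\begin{equation}
\vm\cdot\bE^\infty(\hx_0,k;\bJ)=\frac{ik\,e^{-ik\hx_0\cdot\bz_0}}{\gamma}
\sum_{j=1}^{3}c_j\Big(\frac{r_j(k)^2}{k^2}-|\tau_j|^2\Big),\qquad k\in K .
\end{equation}
The phased data are thus known, and Theorem \ref{thm:phased} applies with
$\ve=\vm$.
\end{proof}

\section{An example}\label{sec:example}
We illustrate Corollary \ref{cor:faces} with the cube $D=[0,1]^3$, one of the
supports tested numerically in \cite{JL}. Let $\hx_0=(1,0,0)^{\rm T}$ and $R=2$,
and let $\bJ$ be constant on $D$ with $\ve\cdot\bJ=1$. Then
$M_n^\pm=\int_0^1(2\pm t)^ne^{-ik_0t}\,dt$. One integration by parts gives
\[
M_n^+=\frac{3^{n+1}}{n+1}\big(e^{-ik_0}+O(1/n)\big),\qquad
M_n^-=\frac{2^{n+1}}{n+1}\big(1+O(1/n)\big).
\]
Hence $\rho_+=3$ and $\rho_-=2$ for every $k_0\in K$, and the corollary returns
the strip $0\le y_1\le1$.

\end{document}
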